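\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,xspace}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\fondplus}{FOND$^+$\xspace}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\oneof}{\mathit{oneof}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\List}{\textsc{List}}

\title{Generalized FOND Planning with Registers\\ and Per-Object Fairness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding one policy for infinitely many fully observable
non-deterministic (FOND) planning instances when fairness is stated per object.
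The assumptions are schemas $A(\bar y)/B(\bar y)$ that ground into the conditional
assumptions of \fondplus planning, so their number grows with the instance. States consist
of boolean atoms and finitely many registers that hold objects, and new objects are supplied
by an adversarial environment. We show that if every instance has a solution, then a single
memoryless policy solves them all. This policy looks only at the atoms, the static facts about
the objects in the registers, and the relative order of those objects. Among hereditary classes of ordered
instances with joint embedding, the guarantee holds exactly for the Ramsey classes.
Deciding whether all instances are solvable is NEXP-complete for static predicates of bounded
arity. With no static predicates and a bounded number of parameters per schema, it is
EXP-complete, like ordinary FOND planning; the case of zero parameters is a conjecture of
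Rodriguez, Bonet, Sardi\~na, and Geffner. We also show that the size of the smallest
unsolvable instance can be a tower of exponentials whose height grows with the number of
parameters, and that the question is undecidable if the agent may choose the objects.
\end{abstract}

\section{Introduction}

\fondplus planning extends FOND planning with explicit fairness assumptions $A/B$, by which
the actions in $A$ behave fairly unless some action in $B$ is done infinitely often
\citep{rbsg21,rbsg22}. A main motivation for these assumptions is \emph{generalized planning},
where a policy must solve a whole collection of instances. Qualitative numerical problems
(QNPs) describe such collections by means of counters, and each counter gives rise to one
assumption, with its decrements in $A$ and its increments in $B$ \citep{szig11,bg20}.

In these models the number of assumptions is fixed, while the instances that they describe grow
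without bound. Yet the reasons why a policy terminates often come one per object. A job that is
served again and again finishes, unless \emph{that job} keeps being preempted. An atom $p(y)$ cannot
be consumed forever, unless \emph{that atom} keeps being produced. To use a QNP, one must first
summarize such facts in a few counters, and there are simple domains for which no polynomially
bounded counters will do. If the assumptions are stated per object instead, each instance is a
different \fondplus problem, and two questions arise. Can one decide whether all the instances are
solvable? And if they are, can one policy solve them all?

In this work, we answer both questions for \emph{lifted \fondplus problems}. These have boolean atoms,
registers that hold objects, static predicates, and assumption schemas with parameters. The agent
can test and copy the registers, while new objects are loaded by the environment, adversarially. An instance is a
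finite ordered set of objects together with static facts. The results are the following.
\begin{enumerate}[1.]
\item If every instance is solvable, then one \emph{general policy}, a finite table of tests on the
atoms and registers, solves them all. The same is true within any Ramsey class of instances
(Theorem~\ref{thm:uniform}), and it fails for every other hereditary class with joint embedding
(Theorem~\ref{thm:converse}).
\item Whether all instances are solvable is decidable. It is NEXP-complete when the static predicates have
bounded arity (Theorem~\ref{thm:nexp}).
\item With no static predicates and a bounded number of parameters per schema, the problem is
EXP-complete, and a general policy can be computed in exponential time (Theorem~\ref{thm:exp}).
Dropping either restriction makes it NEXP-hard.
\item A problem may be solvable on all instances up to an enormous size and not beyond
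(Theorem~\ref{thm:tower}). If the agent can choose objects, one schema with one parameter is enough for
undecidability (Theorem~\ref{thm:undec}).
\end{enumerate}
\citet{rbsg21} placed plan existence for a single \fondplus problem in NEXP, and conjectured that it
is EXP-complete. The third result says that the conjectured bound holds even for infinitely many
instances with unboundedly many assumptions.

The proofs rest on a certificate of termination that survives the deletion of objects, which lets
Ramsey's theorem act on policies and on their termination arguments together. For the EXP bound, we
show that the resulting certificates have a lexicographic form that takes polynomially many bits per
state, however many ground assumptions there are.

The paper proceeds as follows. We recall \fondplus planning, and define and illustrate its lifted
form. We then introduce certificates, and use them to obtain general policies and the complexity
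bounds. We close with the limits of these results and with related work.

\section{\fondplus Planning}

A \fondplus problem $P$ has a finite set of states, some of them initial and some of them goals, a set of
actions, a successor function $F(a,s)$, and a set $C$ of assumptions $A/B$, where $A$ and $B$ are sets
of actions. An action $a$ is applicable in $s$ if $F(a,s)\neq\emptyset$. A policy $\pi$ assigns
actions to some of the non-goal states, and the \textbf{successors} of $s$ under $\pi$ are the states in
$F(\pi(s),s)$. A $\pi$-trajectory starts in an initial state and moves from each state to one of its
successors. It is maximal if it is infinite or cannot be extended. The states and actions that occur in
it infinitely often are \textbf{recurrent}.

\begin{definition}[\citealp{rbsg21}]
A $\pi$-trajectory is \textbf{unfair} if there are an assumption $A/B\in C$ and a recurrent state $s$
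such that $\pi(s)\in A$, no action in $B$ is recurrent, and some successor of $s$ immediately follows $s$ only
finitely often. Otherwise it is \textbf{fair}. The policy $\pi$ \textbf{solves} $P$ if every maximal
fair $\pi$-trajectory ends in a goal.
\end{definition}

The original definition has one initial state, and asks that the actions in $A$ be non-deterministic and not in
$B$. The differences are harmless. Several initial states amount to one adversarial first action,
and actions of $A$ that are deterministic or belong to $B$ never make a trajectory unfair.

\section{Lifted \fondplus Planning}

Let $\Sigma$ be a finite set of static predicates of positive arity. A \textbf{test} over a set of
variables is a boolean formula built from expressions $x=x'$, $x<x'$, and $p(x_1,\ldots,x_n)$ with
$p\in\Sigma$. Given atoms $At$ and registers $R$, a \textbf{condition} is a boolean combination of atoms
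and tests over $R$.

\begin{definition}[Lifted problems]\label{def:lifted}
A \textbf{lifted \fondplus problem} is a tuple $Q=\tup{At,R,\Sigma,I,G,Act,C}$ where $R\neq\emptyset$, $I$ and
$G$ are conditions, and:
\begin{enumerate}[1.]
\item Each action schema in $Act$ has a condition as precondition and an effect
$\oneof(E_1,\ldots,E_n)$, $n\geq1$. Each $E_i$ is a simultaneous assignment that may set atoms to true or
false, copy registers ($r:=r'$), and load registers ($r:={?}$). A schema that contains a load is
called \textbf{sensing}.
\item Each assumption schema $A(\bar y)/B(\bar y)$ in $C$ has a tuple $\bar y$ of parameters, possibly
empty. $A$ is a list of entries $a[\bar u]$, where $a$ is a non-sensing action schema and $\bar u$ is
a tuple of registers as long as $\bar y$. $B$ is a list of entries $(a,\varphi)$, where $a$ is any action
schema and $\varphi$ is a test over $R$ and $\bar y$. In $B$, we abbreviate $(a,\bar u=\bar y)$ as $a[\bar u]$.
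\end{enumerate}
\end{definition}

Throughout, $m$ is the number of registers, $d$ is the largest number of parameters of an assumption
schema, and $k=m+d$.

\begin{definition}[Instances]
An \textbf{instance} $D$ is a finite, non-empty, linearly ordered set of objects with an interpretation
of $\Sigma$. It determines the following \fondplus problem $Q[D]$.
\begin{enumerate}[1.]
\item The states are the pairs $(v,o)$ of a valuation $v$ of $At$ and register contents $o:R\to D$. The initial
states are those that satisfy $I$, and the goals are those that satisfy $G$.
\item The ground action $a(o)$ is applicable in the states $(v,o)$ that satisfy the precondition of
$a$. Its successors result from applying some $E_i$, with any objects of $D$ for the loads.
\item Each schema in $C$ and each tuple $\bar b$ of objects for its parameters yield an assumption
$A(\bar b)/B(\bar b)$. The action $a(o)$ is in $A(\bar b)$ if $o(\bar u)=\bar b$ for some entry $a[\bar u]$ of $A$.
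It is in $B(\bar b)$ if $\varphi(o,\bar b)$ holds for some entry $(a,\varphi)$ of $B$.
\end{enumerate}
\end{definition}

We call $D$ solvable if $Q[D]$ has a solution. A \textbf{subinstance} of $D$ is a non-empty subset with the
induced order and static facts. The \textbf{type} of a tuple of objects is the set of tests that it
satisfies. Thus, two tuples have the same type iff matching their entries gives an isomorphism between the
subinstances that they span. The type of a state $(v,o)$ consists of $v$ and the type of $o$.

\begin{definition}[General policies]
A \textbf{general policy} is a partial function $g$ from types of non-goal states to action schemas. In any
instance, it prescribes the action $a(o)$ in a state $(v,o)$ whose type is mapped to $a$.
\end{definition}

There are finitely many types, so a general policy is a finite table. A solution of $Q[D]$, in contrast,
can be tailored to $D$ and can treat each object differently.

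An ordinary \fondplus problem is a lifted problem with $\Sigma=\emptyset$, $d=0$, and one idle register.
Like QNPs, lifted problems are meant as abstractions. They keep no changing facts about objects outside the registers,
and what such facts imply about progress is expressed in the assumptions.

\section{Examples}

In the \emph{contention problem}, the objects are jobs. In each round, a sensing action loads two jobs into
registers $r$ and $r'$, and the goal is reached if they are equal. Otherwise the agent picks one of two
actions: $\mathit{left}$ serves $r$ and preempts $r'$, and $\mathit{right}$ does the opposite. Both actions
have two outcomes: either the served job finishes, which achieves the goal, or a new round starts. The schema
\[
\{\mathit{left}[r],\ \mathit{right}[r']\}\ /\ \{\mathit{left}[r'],\ \mathit{right}[r]\}
\]
says, for each job $y$, that serving $y$ is fair unless $y$ is preempted infinitely often.

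Given a policy, draw an arc $x\to y$ if in some round it may serve $x$ and preempt $y$. If the arcs contain a cycle,
the environment can go around it forever. This is fair, since every job that is served is also preempted.
If the arcs are acyclic, every infinite trajectory has a job that is served infinitely often and preempted
finitely often, and so it is unfair. Hence the general policy ``serve the smaller job'' solves all instances.
The problem does not mention the order, but a general policy has to use it. Moreover, an instance with $N$ jobs
becomes unsolvable if any two of its $N$ ground assumptions are removed.

For a second example, take $N$ lamps in a row that are off and must all be lit. A lamp can be switched on
only when it is off and all later lamps are on, and doing so turns those off. This is a binary counter, and it takes
$2^N-1$ steps. A solution of a QNP never repeats a valuation of its variables, so no QNP whose variables stand for
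integer features bounded by a polynomial in $N$ can account for these executions. A lifted problem does so with one
register. The environment loads the next lamp into $r$, and the action $\mathit{on}$ either achieves the goal or
starts a new round. The schema $\{\mathit{on}[r]\}/\{(\mathit{on},r<y)\}$ is true of the lamps, because lamp $y$ cannot be
switched on twice unless an earlier lamp is switched on in between. The only policy solves every instance, as
the first lamp in the row that is switched on infinitely often makes a trajectory unfair.

\section{Termination and Certificates}

The \textsc{Sieve}$^+$ procedure of \citet{rbsg21} verifies a policy by labeling states one after another, with conditions
that refer to cycles. We need a test in which each condition refers to a single state and its successors.

\begin{definition}[Certificates]\label{def:cert}
Consider a set $W$ of non-goal states of $P$, a policy $\pi$ defined on $W$, and values in some linear order:
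a \textbf{rank} $\rho(s)$ and a \textbf{threshold} $\theta(s,c)$ for each $s\in W$ and $c\in C$. An assumption
$c$ is \textbf{active} in $s$ if $\theta(s,c)<\rho(s)$. A successor $t$ of $s$ \textbf{improves} if it is a goal,
or if $t\in W$ and $\rho(t)<\rho(s)$. The tuple $\tup{W,\pi,\rho,\theta}$ is a \textbf{certificate} if every
non-goal initial state is in $W$, and for every $s\in W$:
\begin{enumerate}[{\rm(C}1{\rm)}]
\item $\pi(s)$ is applicable, and every successor of $s$ is a goal or is in $W$;
\item if $c=A/B$ is active in $s$, then $\pi(s)\notin B$, and $\theta(t,c)\leq\theta(s,c)$ for all
successors $t\in W$;
\item either all successors improve, or some successor improves and $\pi(s)\in A$ for some $A/B$ that is active in $s$.
\end{enumerate}
The certificate is \textbf{monotone} if $\rho(s)\leq\rho(t)$ implies $\theta(s,c)\leq\theta(t,c)$ for all $c$.
\end{definition}

Intuitively, when $c=A/B$ is active in $s$, no action of $B$ is done until the rank drops to $\theta(s,c)$ or below.

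\begin{theorem}\label{thm:cert}
The policy of a certificate solves $P$. Conversely, if $P$ is solvable, then it has a monotone certificate.
\end{theorem}

\begin{proof}
\textbf{Soundness.} By (C1), finite maximal trajectories end in a goal and infinite ones stay in $W$. Let $K$ be the
set of recurrent states of an infinite trajectory, and let $s\in K$ have least rank. Some successor of $s$ is
in $K$, and no successor in $K$ improves. By (C3), then, $s$ has a successor outside $K$, and
$\pi(s)\in A$ for some $c=A/B$ that is active in $s$. If $t\in K$ and $\theta(t,c)\leq\theta(s,c)$, then $c$ is active in $t$,
because $\theta(s,c)<\rho(s)\leq\rho(t)$. By (C2), $\pi(t)\notin B$, and the inequality passes to the successors of $t$ in $K$.
All of $K$ is reachable from $s$ inside $K$, so no action of $B$ is recurrent. The trajectory is unfair.

\smallskip\noindent
\textbf{Completeness.} Let $\pi$ solve $P$, and let $W$ be the set of non-goal states that it reaches. We enumerate $W$
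by calling $\List(W)$. The call $\List(X)$ does nothing if $X=\emptyset$. Otherwise it takes a bottom strongly connected
component $Y$ of the successor graph restricted to $X$, and distinguishes two cases.
\begin{itemize}
\item If $Y$ is one state without a self-loop, it outputs that state.
\item Otherwise, there is a trajectory that goes to $Y$, stays there, and takes each edge of $Y$ infinitely often. This trajectory
must be unfair. So there are $c=A/B$ and $s\in Y$ such that $\pi(s)\in A$, no state of $Y$ has its action in $B$, and
$s$ has a successor outside $Y$. The procedure declares $Y$ a \emph{$c$-block}, outputs $s$, and calls
$\List(Y\setminus\{s\})$.
\end{itemize}
In both cases it then calls $\List(X\setminus Y)$.

By induction, when $\List(X)$ is called, each successor of a state in $X$ is in $X$, is a goal, or has been
output. As $Y$ is a bottom component, the same holds with $Y$ in place of $X$. Let $\rho(s)$ be the position of $s$
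in the output. The blocks are nested or disjoint, each occupies an interval $[l,h]$ of ranks, and the non-goal successors of its
states have rank at most $h$.

Put $\theta(s,c)=l-\frac12$ if the largest $c$-block that contains $s$ occupies $[l,h]$, and $\theta(s,c)=\rho(s)$ if there
is no such block. Then $\theta(\cdot,c)$ is a non-decreasing function of the rank, it is constant on $c$-blocks, and $c$ is active
exactly in the states of $c$-blocks. This gives monotonicity and (C2). Condition (C1) holds because $\pi$ is a solution.
A state output in the first case satisfies the first alternative of (C3), and a state output in the second case satisfies the
second.
\end{proof}

We use certificates through two lemmas. The first says that splitting states into copies does not make a problem
solvable. This needs a proof, because fairness is required of each copy separately, which constrains the environment more
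\citep[cf.][]{adr20}.

\begin{lemma}[Copies]\label{lem:copies}
Let $P'$ and $P$ have the same actions and assumptions. Let $h$ map the states of $P'$ to states of $P$, goals to goals and non-goals
to non-goals. Suppose that every initial state of $P$ is the image of an initial state, and that $h(F'(a,s'))=F(a,h(s'))$
whenever $a$ is applicable in $s'$. If $P'$ is solvable, so is $P$.
\end{lemma}

\begin{proof}
Take a monotone certificate $\tup{W',\pi',\rho',\theta'}$ for $P'$, and let $W=h(W')$. Give each $s\in W$ the action and the
values of a preimage $s^*\in W'$ of least rank. By monotonicity, $\rho(h(t'))\leq\rho'(t')$ and
$\theta(h(t'),c)\leq\theta'(t',c)$ for all $t'\in W'$ and all $c$. The successors of $s$ are the images of those of $s^*$, and
(C1)--(C3) remain true when the values of the successors decrease. So this is a certificate for $P$.
\end{proof}

The second lemma is where the restrictions in Definition~\ref{def:lifted} matter. The definitions of $Q[D]$ and of
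certificates make sense for infinite $D$ as well, and the lemma covers this case, although Theorem~\ref{thm:cert} does not.

\begin{lemma}[Locality]\label{lem:local}
A certificate for $Q[D]$ restricts to a certificate for $Q[D']$ for every subinstance $D'$ of $D$. Conversely, a tuple
$\tup{W,\pi,\rho,\theta}$ is a certificate for $Q[D]$ if its restrictions to the subinstances with at most $2k$ objects are certificates.
\end{lemma}

\begin{proof}
Let $s$ be a state over $D'$. Conditions have the same truth value at $s$ in $D'$ and in $D$, and the successors of $s$ in $Q[D']$ are
those of its successors in $Q[D]$ that lie over $D'$. An assumption over $D'$ contains the same actions over $D'$ in both problems.
Hence restriction preserves the requirement on initial states, (C1), (C2), and the first alternative of (C3).
If $\pi(s)\in A(\bar b)$, then the objects $\bar b$ are in the registers of $s$, and $\pi(s)$ is non-sensing, so all
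its successors lie over $D'$. Hence the second alternative of (C3) holds at $s$ in $Q[D']$ iff it does in $Q[D]$.

For the converse, a violation of the requirement on initial states, of (C1), or of (C2) involves at most two states and one
assumption. It persists in the subinstance spanned by their objects, of which there are at most $2m+d\leq2k$. If (C3) fails at $s$, some successor
$t$ does not improve, and (C3) also fails in the subinstance spanned by $s$ and $t$.
\end{proof}

\section{General Policies and Ramsey Classes}

The instances of interest often form a restricted class $\K$. The class is \textbf{hereditary} if it is closed under
isomorphism and subinstances. A \textbf{copy} of $X$ in $Z$ is a subinstance of $Z$ isomorphic to $X$. The class has
\textbf{joint embedding} if any two of its members have copies in a common member.

\begin{definition}[Ramsey classes]
A hereditary class $\K$ with joint embedding is a \textbf{Ramsey class} if for all $X,Y\in\K$ there is $Z\in\K$ such that, for every
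coloring of the copies of $X$ in $Z$ with two colors, there is a copy of $Y$ in $Z$ whose copies of $X$ all have the same color.
\end{definition}

By iteration, the property extends to any finite number of colors, and to finitely many $X$ at once. The class of \emph{all}
instances over $\Sigma$ is a Ramsey class. This is due to \citet{ramsey30} for $\Sigma=\emptyset$, and to \citet{nr77} and
\citet{ah78} in general. Other examples are the partial orders contained in $<$, and the equivalence relations whose classes
are intervals; see \citet{bodirsky15}.

The arguments of $\rho$ and $\theta$ will be called \textbf{items}: an item is a state $s$, or a pair $(s,c)$ of a state and a ground assumption.
An item is thus a tuple of at most $k$ objects with a \emph{tag}, made of a valuation of $At$ and possibly the name of a schema. The type
of an item, or of a sequence of items, consists of the tags and the type of the concatenated tuple.

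\begin{definition}[Tables]
A \textbf{table} is a general policy $g$ together with a set of types of pairs of items. We write $x\preceq y$ if the type of $(x,y)$
is in this set. The table is \textbf{valid} on $D$ if $\preceq$ is a total preorder on the items over $D$, and a certificate for $Q[D]$ results from
taking $g$ as the policy, its domain as $W$, and the $\preceq$-class of each item as its value.
\end{definition}

\begin{theorem}\label{thm:uniform}
Let $Q$ be a lifted \fondplus problem and $\K$ a Ramsey class of instances. The following are equivalent:
\begin{enumerate}[\rm(a)]
\item every instance in $\K$ is solvable;
\item some table is valid on all the instances in $\K$ with at most $3k$ objects;
\item some general policy solves all the instances in $\K$.
\end{enumerate}
If membership in $\K$ is decidable, then so are these statements.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Up to isomorphism, $\K$ has finitely many members with at most $3k$ objects. By joint embedding, some $Y\in\K$
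contains copies of them all.

Given a certificate on an instance $Z$, extend $\rho$ and $\theta$ arbitrarily to all items. Color each subinstance $X$ of $Z$ that has at most $2k$ objects
with the following data, naming objects by their positions in $X$: which states over $X$ are in $W$, which action schemas $\pi$ selects in
them, and how the values of the items over $X$ compare. The number of colors is bounded independently of $Z$. So there is $Z\in\K$ for which
any such coloring admits a copy $Y'$ of $Y$ where isomorphic subinstances with at most $2k$ objects have equal colors. By (a) and
Theorem~\ref{thm:cert}, $Q[Z]$ has a certificate. Fix one, and the corresponding $Y'$.

Two pairs of items over $Y'$ with the same type span isomorphic subinstances with at most $2k$ objects, and they occupy the same positions
there. Their values therefore compare in the same way. Likewise, membership in $W$ and the selected schema depend only on the type of a state over
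$Y'$. The restriction of the certificate to $Y'$ is thus described by a table. By Lemma~\ref{lem:local}, the table is valid on $Y'$ and on all its subinstances.

(b)$\Rightarrow$(c). Let $D\in\K$. The table is valid on all subinstances of $D$ with at most $3k$ objects, since they belong to $\K$. Totality and
transitivity of $\preceq$ involve at most three items, so they hold over $D$. By Lemma~\ref{lem:local} the table is valid on $D$, and by
Theorem~\ref{thm:cert} its policy solves $Q[D]$.

(c)$\Rightarrow$(a) is immediate. Finally, (b) involves finitely many tables and finitely many instances.
\end{proof}

Allowing history-dependent policies in (a) changes nothing. In a finite instance, ``reach the goal or be unfair'' is a Rabin condition on
transitions, and for these conditions memoryless strategies suffice \citep{zielonka98}.

To show that the Ramsey property is necessary, we use assumptions to force a policy to commit to a coloring. The construction lifts the
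NP-hardness argument of \citet{ej88} for Rabin conditions, and it will also yield two of our lower bounds.

Fix registers $R$, a number $d$, and a finite set of colors. A \emph{literal} is a pair $(\bar u,\gamma)$ of a $d$-tuple of registers and a color. A
\emph{clause} is a test $\varphi$ over $R$ with a non-empty list of literals. A coloring $\chi$ of $D^d$ \emph{satisfies} the clause if for all
register contents $o$ with $\varphi(o)$, some literal $(\bar u,\gamma)$ of the clause has $\chi(o(\bar u))=\gamma$.

A list $\Phi$ of clauses defines a lifted problem $Q_\Phi$ of polynomial size that runs in rounds. A round starts with all atoms false. A sensing action then loads all the registers,
and selects a clause by setting one atom. If the test of that clause is false, the state is a goal. Otherwise there is one applicable action for each literal of the
clause, which either achieves the goal or starts a new round. There is one assumption schema per color $\gamma$. It lists $a[\bar u]$ in $A$ when $a$ is the
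action of a literal $(\bar u,\gamma)$, and in $B$ when $a$ is the action of a literal $(\bar u,\gamma')$ with $\gamma'\neq\gamma$. A policy that picks the literal
$(\bar u,\gamma)$ with register contents $o$ is said to \emph{give} the color $\gamma$ to the tuple $o(\bar u)$.

\begin{lemma}[Colorings]\label{lem:color}
A policy that prescribes applicable actions in all the non-goal states that it reaches solves $Q_\Phi[D]$ iff it gives no tuple two colors. Hence $D$ is solvable iff some
coloring of $D^d$ satisfies all the clauses in $\Phi$.
\end{lemma}

\begin{proof}
If two states give different colors to the same tuple, the environment can alternate between them forever. Each of the two actions belongs to just one
ground set $A$, and the matching set $B$ contains the other action, so the trajectory is fair. If no tuple gets two colors, then whenever the policy uses an action of a ground
set $A$, it never uses one of the matching $B$. An infinite trajectory has a recurrent state where a literal is picked and the goal outcome never follows, so it is unfair.
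For the last claim, a solution defines a partial coloring, any extension of which satisfies $\Phi$, and a satisfying coloring tells the policy which literals to pick.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $\K$ be a hereditary class with joint embedding that is not a Ramsey class. There is a lifted \fondplus problem for which every instance in $\K$ is solvable, while no general policy
solves them all.
\end{theorem}

\begin{proof}
Take $X,Y\in\K$ such that every $Z\in\K$ has a coloring of its copies of $X$ with $0$ and $1$ under which each copy of $Y$ contains both colors. Use $|Y|$ registers and
$d=|X|$, and identify each copy with the increasing list of its objects. There are three clauses. For $\gamma=0,1$, clause $\gamma$ tests that the registers list a copy of $Y$. Its
literals are the $(\bar u,\gamma)$ such that $\bar u$ then lists a copy of $X$. The third clause tests that the first $d$ registers $\bar u_0$ list a copy of $X$ and that the remaining ones equal the
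first. Its literals are $(\bar u_0,0)$ and $(\bar u_0,1)$.

By Lemma~\ref{lem:color}, every $Z\in\K$ is solvable. The test of the third clause fixes the type of the state, so a general policy that solves $Y$ gives one color $\gamma$ to all copies of $X$
through this clause. Through clause $1-\gamma$, it also gives the color $1-\gamma$ to some copy of $X$ in $Y$. This contradicts Lemma~\ref{lem:color}.
\end{proof}

\section{Complexity}

We now take $\K$ to be the class of all instances. \textbf{General plan existence} is the problem of deciding, given $Q$, whether every instance is solvable. By
Theorem~\ref{thm:uniform}, this is the same as deciding whether some general policy solves them all.

\begin{theorem}\label{thm:nexp}
General plan existence is NEXP-complete when the arity of the static predicates is bounded by a constant. It is NEXP-hard already with unary predicates and $d=1$, and also with
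$\Sigma=\emptyset$ and unbounded $d$.
\end{theorem}

\begin{proof}
\textbf{Inclusion.} With bounded arity, there are exponentially many instances with at most $3k$ objects, each with exponentially many items. A table has exponential size, so it can be guessed, and
condition (b) of Theorem~\ref{thm:uniform} can be checked, in exponential time.

\smallskip\noindent
\textbf{Hardness.} The following succinct form of 3SAT is NEXP-complete \citep{py86,bfl91}. The input is a boolean formula $\psi(x_1,x_2,x_3,x_4,\sigma)$ with $x_i\in\{0,1\}^n$ and
$\sigma\in\{0,1\}^3$. The question is whether there is a function $\alpha:\{0,1\}^n\to\{0,1\}$ such that, whenever $\psi(x_1,x_2,x_3,x_4,\sigma)$ holds, $\alpha(x_i)=\sigma_i$ for some $i\leq3$.

Take $n$ unary predicates, so that each object has a \emph{name} in $\{0,1\}^n$, and registers $r_1,\ldots,r_4$. For each $\sigma$, take a clause that tests $\psi$ on the names of the four objects and $\sigma$, with
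literals $(r_i,\sigma_i)$ for $i\leq3$. If $\alpha$ exists, coloring each object by applying $\alpha$ to its name satisfies the clauses in every instance. Conversely, a satisfying coloring of an instance with exactly one
object per name is a suitable $\alpha$. Lemma~\ref{lem:color} completes the reduction.

Without predicates, take a register $r_0$ and four groups $\bar u_1,\ldots,\bar u_4$ of $n$ registers. The name of a tuple $(b_0,b_1,\ldots,b_n)$ records which of $b_1,\ldots,b_n$ equal $b_0$. Use the same clauses with the tuples
$(r_0,\bar u_i)$ in place of $r_i$. Again $\alpha$ colors every instance. In the instance with two objects, the tuples with a fixed $b_0$ have each name exactly once, so a satisfying coloring yields $\alpha$.
\end{proof}

In the remaining case, $\Sigma=\emptyset$ and $d$ is bounded. Instances can then be regarded as finite subsets of the rationals $\QQ$, and the types are the orbits under the increasing bijections of $\QQ$.
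To avoid guessing a table, we replace the comparisons between items by short descriptions of their values.

A \textbf{key} is a word whose letters are positive integers and symbols ${\uparrow}q$ and ${\downarrow}q$ with $q\in\QQ$. Letters are ordered as follows: first the integers, then the symbols ${\uparrow}q$ by increasing $q$,
and then the symbols ${\downarrow}q$ by decreasing $q$. Keys are ordered lexicographically. A \textbf{pattern} is a word of integers and symbols ${\uparrow}i$ and ${\downarrow}i$, where $i$ is a position in a tuple. It gives the tuple $x$
the key obtained by replacing each position $i$ with the entry $x_i$. Applying an increasing bijection to two tuples does not change how their keys compare.

Related normal forms for invariant orders are known \citep{fg93,ramakrishnan13,bkl19}. We prove the version that we need, with its bounds.

\begin{lemma}[Keys]\label{lem:keys}
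Let $\preceq$ be a total preorder on a set of tagged tuples of at most $k$ rationals. Suppose that the set and $\preceq$ are invariant under the increasing bijections of $\QQ$, and that there are at most $T$ orbits. Then each orbit
can be assigned a pattern of length at most $2k+1$, with integers at most $T$, so that $x\preceq y$ iff the key of $x$ is at most the key of $y$.
\end{lemma}

\begin{proof}
For a finite $H\subset\QQ$, let $\Aut_H$ be the group of increasing bijections that fix each point of $H$. We prove the statement for $\Aut_H$ and its orbits, for tuples with at most $j$ distinct entries outside $H$, and with
patterns of length at most $2j+1$. The induction is on $j$, and the lemma is the case $H=\emptyset$, $j=k$.

\smallskip\noindent
\textbf{Layers.} For orbits $O$ and $O'$, write $O\leq O'$ if $x\preceq x'$ for some $x\in O$ and $x'\in O'$. By invariance, each member of $O$ is then $\preceq$ some member of $O'$, and each member of $O'$ is $\succeq$ some member of $O$.
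So $\leq$ is a total preorder on orbits. Call the union of each of its classes a \emph{layer}, and number the layers upward. Tuples in a lower layer are strictly below tuples in a higher one. Each pattern starts with the number of its layer.

Fix a layer $L$ and an orbit $O\subseteq L$. Every member of $L$ lies between two members of $O$. If all members of $O$ are equivalent, so are all members of $L$, and the patterns for $L$ end here. This is always so when $j=0$, as orbits are then
singletons. Assume from now on that $O$ has inequivalent members.

\smallskip\noindent
\textbf{A dominant entry for $O$.} Represent each member of $O$ by the increasing vector of its distinct entries outside $H$. Then $O$ is a subset of some $\QQ^l$ defined by strict linear inequalities, so it is open and convex.

The comparison of $x,y\in O$ depends only on the signs of the coordinates of $y-x$. Indeed, call a step from $x$ to $x'$ in $O$ \emph{short} if each coordinate moves by less than half the least distance between coordinates of $x$. The orbit of a short step
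is determined by its signs. The segment from $x$ to $y$ can be cut into short steps that all have the signs of $y-x$, and the claim follows by transitivity.

Call a vector $v$ \emph{non-falling} if $x\preceq x+\eta v$ for $x\in O$ and small $\eta>0$, and \emph{rising} if $x\prec x+\eta v$. These properties depend only on the signs of $v$. As $O$ is open, a sum of non-falling vectors is non-falling, and it is rising if some summand
is. For each coordinate $n$, let $e_n$ be the $n$-th unit vector or its negative, chosen to be non-falling. Fix $x$ and a small $\eta$, and choose $i$ so that $x+\eta e_i$ is $\preceq$-greatest among the points $x+\eta e_n$. Then each $e_i-e_n$ is non-falling.
Also $e_i$ is rising. Otherwise all the vectors $\pm e_n$, and hence all vectors, would be non-falling, and all members of $O$ would be equivalent.

Any vector $\sum_n\lambda_ne_n$ with $\lambda_i>0$ is the sum of a positive multiple of $e_i$ and of vectors with the signs of $e_n$ or of $e_i-e_n$ for $n\neq i$. So it is rising. Suppose that $e_i$ is the positive unit vector; the other case is symmetric, with
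$\downarrow$ in place of $\uparrow$. We have shown that
\[
x_i<y_i\ \text{ implies }\ x\prec y\qquad\text{for all }x,y\in O.
\]

\noindent
\textbf{A dominant entry for $L$.} As $x$ ranges over $O$, the entry $x_i$ ranges over one of the open intervals $J$ into which $H$ cuts $\QQ$. For $z\in L$, define the real number
\[
\delta(z)=\sup\{x_i : x\in O,\ x\preceq z\}.
\]
There are $x,x'\in O$ with $x\preceq z\preceq x'$, so $x_i\leq\delta(z)\leq x'_i$. For $y\in O$, if $y_i<\delta(z)$ then $y\prec z$, and if $y_i>\delta(z)$ then $y\succ z$. By choosing $y_i$ between the two values, we see that $\delta(z)<\delta(z')$ implies $z\prec z'$.

Each $f\in\Aut_H$ extends to an increasing bijection of the reals, and $\delta(f(z))=f(\delta(z))$. A real number that is neither in $H$ nor an entry of $z$ is moved by some $f\in\Aut_H$ that fixes $z$. Hence $\delta(z)$ is an entry of $z$ in $J$, at a position
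that can be taken to be the same throughout the orbit of $z$. The second letter of the pattern of this orbit is $\uparrow$ with that position.

\smallskip\noindent
\textbf{Induction.} It remains to compare tuples with equal $\delta$. Fix $q\in J$, and let $L_q=\{z\in L:\delta(z)=q\}$. Each orbit in $L$ meets $L_q$ in exactly one orbit of $\Aut_{H\cup\{q\}}$, and the tuples in $L_q$ have at most $j-1$ distinct entries outside $H\cup\{q\}$.
The inductive hypothesis gives patterns for these orbits, which we append to the two letters already chosen. They order $L_q$ correctly. Since $\Aut_H$ is transitive on $J$ and preserves both $\preceq$ and the comparison of keys, they are correct for every value of $\delta$.
\end{proof}

\begin{theorem}\label{thm:exp}
Fix a bound on the number $d$ of parameters. For lifted \fondplus problems within this bound that have no static predicates, general plan existence is EXP-complete. If all instances are solvable, a general policy that solves them can be computed in exponential time.
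\end{theorem}

\begin{proof}
Hardness holds because FOND planning is EXP-hard \citep{rintanen04} and is a special case of \fondplus planning \citep{rbsg21}. For the upper bound, we work over $\QQ$, where the number of types of items is at most $T=2^{|At|}(|C|+1)k^k$.

\smallskip\noindent
\textbf{Labels.} A \emph{label} $\lambda$ consists of a type $\sigma$ of non-goal states, an action schema applicable in $\sigma$, a pattern for $\sigma$, and a pattern for each type of items $(s,c)$ where $s$ has type $\sigma$. The patterns obey the bounds of Lemma~\ref{lem:keys}.
The label gives each state $s$ of type $\sigma$ an action, a key $\rho(s)$, and a key $\theta(s,c)$ for every ground assumption $c$. A parameter can be placed in at most $2k+1$ ways relative to the registers and the previous parameters, so a label has at most $1+|C|(2k+1)^d$ patterns.
It thus takes polynomially many bits, and there are exponentially many labels.

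A \emph{move} of $\lambda$ is the type of a pair $(s,t)$, where $s$ has type $\sigma$ and $t$ is a successor of $s$ in $Q[\QQ]$ under the action of $\lambda$. A set $U$ of labels \emph{supports} $\lambda$ if, for each move with $t$ not a goal, one can choose a label in $U$ for the type of $t$ so that (C2) and
(C3) hold at $s$. Here $s$ takes its values from $\lambda$, and each non-goal successor takes its values from the label chosen for its move.

Support can be tested in exponential time. There are exponentially many moves. For a move and a candidate label, (C2) depends only on the types of the triples $(s,t,c)$, of which there are exponentially many. The choices for different moves are independent: one takes for each move a label that satisfies
(C2), if possible one that makes $t$ improve, and then checks (C3).

Start from all labels, and repeatedly delete those that are not supported by the remaining ones. This computes in exponential time the largest set $U^*$ that supports all its members. We claim that all instances are solvable iff $U^*$ has a label for each type of non-goal initial states.

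\smallskip\noindent
\textbf{Forward implication.} Take the table of Theorem~\ref{thm:uniform}(b). As in the proof of that theorem, Lemma~\ref{lem:local} shows that it is valid on $\QQ$. Its preorder depends only on types, so Lemma~\ref{lem:keys} assigns patterns to the types of items. This yields one label for each type in the
domain of the policy, including all types of non-goal initial states. The set of these labels supports each of its members, and so it is contained in $U^*$.

\smallskip\noindent
\textbf{Backward implication.} Fix supporting choices in $U^*$ for each $\lambda\in U^*$, and let $D\subset\QQ$ be an instance. Define a finite problem $P'$ with the actions and assumptions of $Q[D]$. Its states are the goals of $Q[D]$, and the pairs $(s,\lambda)$ where $s$ is a state over $D$ and $\lambda\in U^*$ is a
label for its type. A state is initial if the underlying state of $Q[D]$ is. In $(s,\lambda)$, only the action of $\lambda$ is applicable. It leads to each goal successor of $s$ in $Q[D]$, and to $(t,\lambda')$ for each other successor $t$, where $\lambda'$ is the label chosen for the move $(s,t)$.

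The keys form a certificate for $P'$. Indeed, (C2) and (C3) hold over $\QQ$ by the definition of support, and they survive the restriction to $D$ for the reasons given in the proof of Lemma~\ref{lem:local}. So $P'$ is solvable by Theorem~\ref{thm:cert}. Forgetting the labels is a map as in
Lemma~\ref{lem:copies}, and hence $Q[D]$ is solvable.

\smallskip\noindent
\textbf{Computing a policy.} Go through the non-goal state types that have applicable actions. For each one, strengthen the preconditions so that a single schema remains applicable in it, and keep a choice for which all instances are still solvable. Such a choice exists by Theorem~\ref{thm:uniform}. The
preconditions may become exponentially long, but the test above only evaluates them, so each of the exponentially many tests still takes exponential time. At the end each type has at most one applicable schema, and this is the general policy.
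\end{proof}

The case $d=0$ is the conjecture of \citet{rbsg21}.

\begin{corollary}
Plan existence for \fondplus problems is EXP-complete.
\end{corollary}

\section{Limits}

Theorem~\ref{thm:uniform} reduces all instances to those with at most $3k$ objects, but it asks for a \emph{table} that is valid on them. Merely solving small instances is far from enough. Let $t_1=6$ and $t_{n+1}=2^{t_n/2}$, so that the sequence begins $6,8,16,256,2^{128}$.

\begin{theorem}\label{thm:tower}
For each $d\geq1$ there is a lifted \fondplus problem of size polynomial in $d$, with $d$ parameters per schema and no static predicates, for which every instance with at most $t_d$ objects is solvable and some larger instance is not.
\end{theorem}

\begin{proof}
Call a coloring of the increasing $j$-tuples \emph{proper} if $(x_1,\ldots,x_j)$ and $(x_2,\ldots,x_{j+1})$ get different colors whenever $x_1<\cdots<x_{j+1}$. Take six colors and $d+1$ registers. For each color $\gamma$, take a clause with test $r_1<\cdots<r_{d+1}$ whose literals give a color other than
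$\gamma$ to the first $d$ registers or to the last $d$. By Lemma~\ref{lem:color}, an instance is solvable iff its increasing $d$-tuples have a proper coloring with six colors. By Ramsey's theorem, large instances have none.

For at most $t_d$ objects, we use the color reduction of \citet{cv86}. Start with distinct colors for the objects. Suppose that the $j$-tuples are properly colored with $t_{n+1}$ colors, written as strings of $t_n/2$ bits. Color a $(j+1)$-tuple with a position where the colors of its first $j$ and last $j$ entries differ,
together with the bit of the first of these colors at that position. This uses $t_n$ colors. It is proper, because two consecutive $(j+1)$-tuples that get the same position get opposite bits. After $d-1$ steps, the $d$-tuples are properly colored with $t_1=6$ colors.
\end{proof}

The restriction on who brings in new objects is also essential. Suppose that an action may load a register with an object chosen by the agent, so that there is one ground action for each choice.

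\begin{theorem}\label{thm:undec}
If the agent can choose objects, it is undecidable whether all instances are solvable. This holds for problems that have no static predicates, do not mention the order, and have a single assumption schema with one parameter.
\end{theorem}

\begin{proof}
Let $M$ be a deterministic counter machine that starts from zero and decrements only non-zero counters. Add a counter that counts its steps, so that $M$ either halts or has an unbounded counter. Whether $M$ halts is undecidable \citep{minsky67}.

We first build a problem $Q_1$ that uses the order and has no assumptions, following the challenge technique of \citet{efk21}. The $N$ objects of an instance stand for $0,\ldots,N-1$. Atoms hold the control state and registers hold the counters. The agent begins by choosing an object for zero, which is kept for the zero tests and
copied to the counters. At each increment or decrement it chooses the new value, and at an increment it may instead declare an overflow. After each of these claims, the environment loads an object $w$. A dead end follows if $w$ is below the claimed zero, if the new value is not strictly on the proper side of the old one, if $w$ lies strictly
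between the two, or if $w$ is above a counter claimed to overflow. An overflow that is not refuted achieves the goal, and halting is a dead end.

The environment can refute exactly the false claims. So the agent can force the goal, with or without memory, iff some counter of $M$ reaches $N$ before $M$ halts. Thus all instances of $Q_1$ are solvable iff $M$ does not halt.

We now remove the order. In $Q_2$, whenever two distinct objects must be compared, the agent declares which is smaller. The declaration has two adversarial outcomes: the computation continues with the declared answer, or there is an \emph{audit}. In an audit, the only action serves the object declared smaller and preempts the other,
under the schema of the contention problem. It either achieves the goal or triggers a restart, which is a sensing action that can lead to any initial state.

If $Q_1[D]$ is solvable, let the agent simulate $M$ faithfully and declare truthfully. It meets no dead end. An infinite trajectory has infinitely many audits, and their arcs are acyclic, so the trajectory is unfair as in the contention problem.

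Conversely, let $\pi$ solve $Q_2[D]$. Draw an arc $x\to y$ if $\pi$ declares $x$ smaller than $y$ in some state that it reaches. Such a state can be reached from an initial state without audits. If the arcs had a cycle, the environment could visit the corresponding states in turn, auditing only there and restarting each time. This
trajectory would be infinite and fair. So the arcs extend to a linear order on $D$, for which all the declarations are true. The trajectories without audits are fair, so the maximal ones reach the goal. The agent thus forces the goal in $Q_1$ over this order, and since all linear orders with $|D|$ elements are isomorphic, $Q_1[D]$ is solvable.
\end{proof}

\section{Related Work}

The work connects three lines of research: generalized planning, games with registers, and Ramsey arguments. QNPs are decidable \citep{szig11} and EXP-complete \citep{bg20}, and more general abstractions can be solved by LTL synthesis under trajectory constraints \citep{bdgr17,bdgpr20}. All of these have a fixed number of
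constraints. Other work derives QNP abstractions from restricted classes of domains \citep{dong25}, or uses language models to obtain generalized plans that provably solve all instances \citep{stein26}. These methods start from concrete domains, while we take the abstraction as given and enlarge what it can express. Bounded action theories
\citep{dlp16} also keep finitely many objects in each state. Per-process fairness has been studied for verifying the termination of given parameterized systems \citep{llmr17}.

The closest decidability result that we know of is by \citet{efk21}, who solve in exponential time the register games over ordered data in which only the environment picks data. We use the same asymmetry. Their winning condition is a parity condition on the finite control, while ours quantifies over objects and amounts to a Rabin condition with unboundedly
many pairs. The difference shows in the contention problem, where the agent needs an order that the problem never mentions.

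Our certificates are a variant of the Rabin measures of \citet{kk91}, and the construction of their ranks follows the logic of \textsc{Sieve}$^+$. Thresholds take the place of the trees in those measures, which makes the conditions survive the deletion of objects. The use of homogeneous sets in Theorem~\ref{thm:uniform} goes back to the decision procedure
for which \citet{ramsey30} proved his theorem. Similar arguments give order-invariant local algorithms \citep{ns95} and order-invariant solutions of locally finite constraint problems \citep{kkot15}. Theorem~\ref{thm:converse} is in the spirit of the correspondence between Ramsey classes and fixed points of group actions \citep{kpt05}.

\section{Summary}

We have lifted the fairness assumptions of \fondplus planning to schemas over objects, for problems whose states keep objects in finitely many registers that are loaded adversarially. If all the instances in a Ramsey class are solvable, one memoryless general policy solves them, and no other hereditary class with joint embedding offers this guarantee. General plan
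existence is NEXP-complete for static predicates of bounded arity. With no static predicates and a bounded number of parameters, it is EXP-complete, as FOND and QNP planning are. We do not know whether decidability survives when states can also keep unary fluents for the objects outside the registers.

\begin{thebibliography}{99}
\small

\bibitem[Abramson and Harrington(1978)]{ah78}
Abramson, F.~G.; and Harrington, L.~A. 1978. Models without indiscernibles. \emph{Journal of Symbolic Logic} 43(3): 572--600.

\bibitem[Aminof et~al.(2020)]{adr20}
Aminof, B.; De Giacomo, G.; and Rubin, S. 2020. Stochastic fairness and language-theoretic fairness in planning in nondeterministic domains. In \emph{Proc. ICAPS}, 20--28.

\bibitem[Babai et~al.(1991)]{bfl91}
Babai, L.; Fortnow, L.; and Lund, C. 1991. Non-deterministic exponential time has two-prover interactive protocols. \emph{Computational Complexity} 1: 3--40.

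\bibitem[Bodirsky(2015)]{bodirsky15}
Bodirsky, M. 2015. Ramsey classes: examples and constructions. In \emph{Surveys in Combinatorics 2015}. Cambridge University Press.

\bibitem[Boja\'nczyk et~al.(2019)]{bkl19}
Boja\'nczyk, M.; Kiefer, S.; and Lhote, N. 2019. String-to-string interpretations with polynomial-size output. In \emph{Proc. ICALP}.

\bibitem[Bonet et~al.(2020)]{bdgpr20}
Bonet, B.; De Giacomo, G.; Geffner, H.; Patrizi, F.; and Rubin, S. 2020. High-level programming via generalized planning and LTL synthesis. In \emph{Proc. KR}, 152--161.

\bibitem[Bonet et~al.(2017)]{bdgr17}
Bonet, B.; De Giacomo, G.; Geffner, H.; and Rubin, S. 2017. Generalized planning: non-deterministic abstractions and trajectory constraints. In \emph{Proc. IJCAI}, 873--879.

\bibitem[Bonet and Geffner(2020)]{bg20}
Bonet, B.; and Geffner, H. 2020. Qualitative numeric planning: reductions and complexity. \emph{JAIR} 69: 923--961.

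\bibitem[Cole and Vishkin(1986)]{cv86}
Cole, R.; and Vishkin, U. 1986. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control} 70(1): 32--53.

\bibitem[De Giacomo et~al.(2016)]{dlp16}
De Giacomo, G.; Lesp\'erance, Y.; and Patrizi, F. 2016. Bounded situation calculus action theories. \emph{Artificial Intelligence} 237: 172--203.

\bibitem[Dong et~al.(2025)]{dong25}
Dong, H.; Shi, Z.; Zeng, H.; and Liu, Y. 2025. An automatic sound and complete abstraction method for generalized planning with baggable types. arXiv:2501.15249.

\bibitem[Emerson and Jutla(1988)]{ej88}
Emerson, E.~A.; and Jutla, C.~S. 1988. The complexity of tree automata and logics of programs. In \emph{Proc. FOCS}, 328--337.

\bibitem[Exibard et~al.(2021)]{efk21}
Exibard, L.; Filiot, E.; and Khalimov, A. 2021. Church synthesis on register automata over linearly ordered data domains. In \emph{Proc. STACS}. arXiv:2004.12141.

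\bibitem[Fishburn and Graham(1993)]{fg93}
Fishburn, P.~C.; and Graham, R.~L. 1993. Lexicographic Ramsey numbers. \emph{Journal of Combinatorial Theory, Series A} 62(2): 280--298.

\bibitem[Kechris et~al.(2005)]{kpt05}
Kechris, A.~S.; Pestov, V.~G.; and Todor\v{c}evi\'c, S. 2005. Fra\"iss\'e limits, Ramsey theory, and topological dynamics of automorphism groups. \emph{Geometric and Functional Analysis} 15: 106--189.

\bibitem[Klarlund and Kozen(1991)]{kk91}
Klarlund, N.; and Kozen, D. 1991. Rabin measures and their applications to fairness and automata theory. In \emph{Proc. LICS}, 256--265.

\bibitem[Klin et~al.(2015)]{kkot15}
Klin, B.; Kopczy\'nski, E.; Ochremiak, J.; and Toru\'nczyk, S. 2015. Locally finite constraint satisfaction problems. In \emph{Proc. LICS}, 475--486.

\bibitem[Leng\'al et~al.(2017)]{llmr17}
Leng\'al, O.; Lin, A.~W.; Majumdar, R.; and R\"ummer, P. 2017. Fair termination for parameterized probabilistic concurrent systems. In \emph{Proc. TACAS}. arXiv:1710.10756.

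\bibitem[Minsky(1967)]{minsky67}
Minsky, M. 1967. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall.

\bibitem[Naor and Stockmeyer(1995)]{ns95}
Naor, M.; and Stockmeyer, L. 1995. What can be computed locally? \emph{SIAM Journal on Computing} 24(6): 1259--1277.

\bibitem[Ne\v{s}et\v{r}il and R\"odl(1977)]{nr77}
Ne\v{s}et\v{r}il, J.; and R\"odl, V. 1977. Partitions of finite relational and set systems. \emph{Journal of Combinatorial Theory, Series A} 22(3): 289--312.

\bibitem[Papadimitriou and Yannakakis(1986)]{py86}
Papadimitriou, C.~H.; and Yannakakis, M. 1986. A note on succinct representations of graphs. \emph{Information and Control} 71(3): 181--185.

\bibitem[Ramakrishnan(2013)]{ramakrishnan13}
Ramakrishnan, J. 2013. Definable linear orders definably embed into lexicographic orders in o-minimal structures. \emph{Proceedings of the AMS} 141(5): 1809--1819.

\bibitem[Ramsey(1930)]{ramsey30}
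Ramsey, F.~P. 1930. On a problem of formal logic. \emph{Proceedings of the London Mathematical Society} 30: 264--286.

\bibitem[Rintanen(2004)]{rintanen04}
Rintanen, J. 2004. Complexity of planning with partial observability. In \emph{Proc. ICAPS}, 345--354.

\bibitem[Rodriguez et~al.(2021)]{rbsg21}
Rodriguez, I.~D.; Bonet, B.; Sardi\~na, S.; and Geffner, H. 2021. Flexible FOND planning with explicit fairness assumptions. In \emph{Proc. ICAPS}. Long version arXiv:2103.08391.

\bibitem[Rodriguez et~al.(2022)]{rbsg22}
Rodriguez, I.~D.; Bonet, B.; Sardi\~na, S.; and Geffner, H. 2022. FOND planning with explicit fairness assumptions. \emph{JAIR} 74: 887--916.

\bibitem[Srivastava et~al.(2011)]{szig11}
Srivastava, S.; Zilberstein, S.; Immerman, N.; and Geffner, H. 2011. Qualitative numeric planning. In \emph{Proc. AAAI}.

\bibitem[Stein et~al.(2026)]{stein26}
Stein, K.; Jain, C.; Hoffmann, J.; and Koller, A. 2026. Provably complete generalized planning with LLMs. arXiv:2609.27105.

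\bibitem[Zielonka(1998)]{zielonka98}
Zielonka, W. 1998. Infinite games on finitely coloured graphs with applications to automata on infinite trees. \emph{Theoretical Computer Science} 200: 135--183.

\end{thebibliography}
\end{document}
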